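# The best rate of feasible directions for a linear objective, higher-order approximants and arbitrarily many constraints

Claude

*Autonomous unpublished manuscript*

## Problem statement and admissible methods

We study convex programs with a linear objective,

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\}.$$

The scheme of Blum and Oettli [1] replaces the constraints at each iterate $x^k$ by convex approximants $\varphi_t(x^k,\cdot)$. For approximants with quadratic error, and without strong convexity, they obtain the rate $O(1/k)$. We determine how far this rate can be improved by more accurate approximants and an arbitrary choice of directions.

Let $S$ be the feasible set, $\hat x$ a solution and $\hat F$ the optimal value. Put

$$f=\max_{t\in T}f_t,\qquad \delta(x)=\max\{F(x)-\hat F,\ f(x)\}.$$

Thus $\delta(x)=F(x)-\hat F$ on $S$. Norms are Euclidean, and $s_+=\max\{s,0\}$. We fix $M>0$ and an integer $p\ge2$, and write $\nu=p+1$. **All constants, including those in $O(\cdot)$, depend only on $p$ and $M$.** Throughout we assume:

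**(A1)**
- $C\subset\mathbb R^n$ is compact and convex, with diameter at most 2; $T$ is a compact metric space.
- $F$ is linear; $f_t(x)$ is continuous on $T\times C$ and convex in $x$.
- The starting point $x^0\in C$ satisfies $f(x^0)\le-1$ and $\frac12\le F(x^0)-\hat F\le1$.

The numerical values can be arranged by scaling, provided $x^0$ is strictly feasible and its error is known within a factor 2. For the approximants we use one of two assumptions.

**(A2)** $\varphi_t(x,\xi)$ is continuous on $T\times S\times C$ and convex in $\xi$, and $|\varphi_t(x,\xi)-f_t(\xi)|\le M|\xi-x|^\nu$.

**(A3)** Each $f_t$ is convex on $\mathbb R^n$. Its derivatives up to order $p$ are continuous in $(t,x)$, and the $p$-th derivative has Lipschitz constant $p!M$. The function $\varphi_t(x,\xi)$ is the Taylor polynomial of degree $p$ at $x$ plus $\frac p\nu M|\xi-x|^\nu$.

By a theorem of Nesterov [2], the approximants in (A3) are convex in $\xi$. Taylor's formula then shows that (A3) implies (A2), and also that

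$$|\nabla_\xi\varphi_t(x,\xi)-\nabla f_t(\xi)|\le\nu M|\xi-x|^p.\tag{1}$$

A *method* is given $C,T,F,x^0$ and makes requests of two kinds.

- At each *iterate* $x^0,x^1,\dots$ it receives all the functions $\varphi_t(x^k,\cdot)$, $t\in T$. Under (A3) the iterates may lie anywhere in $C$.
- Between $x^k$ and $x^{k+1}$ it may make up to $q_k$ *trials*. In a trial it names a segment in $C$ and one index $t$. For every point of the segment it receives the values of $f_t$ and $f$, and the set of indices at which the maximum $f$ is attained.

The numbers $q_k$ are arbitrary, but they may not depend on the problem. Requests are chosen by any measurable rule, possibly randomized, with unlimited memory. One trial suffices for the exact line minimization

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\},\tag{2}$$

so the scheme of [1] is a method in this sense.

We speak of a *method of feasible directions* if always $x^k\in S$ and $F(x^{k+1})\le F(x^k)$. Since $F$ is linear, $x^{k+1}$ then solves (2) with $\xi^k=x^{k+1}$.

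We shall show that the best bound on $\delta(x^k)$ which holds at all iterates, uniformly in $n$ and $T$, has the exact order

$$\omega_k=\big(k\sqrt{\log k}\,\big)^{-(p+1)}.$$

No method does better, even under (A3) (theorem 1). A method of feasible directions attains this order under (A2) (theorem 2). Under (A3) with a fixed finite number of constraints, a higher power of $k$ is attainable (theorem 3).

## A lower bound

**Theorem 1:** There are constants $c>0$ and $N_0$ with the following property. For every method and every $N\ge N_0$ there is a problem satisfying (A1) and (A3) on which, with probability at least $9/10$,

$$\delta(x^k)>c\,\omega_k\quad\text{for some }k\text{ with }N\le k\le N^2 .$$

The problem will force the method to traverse, one after another, about $\log N$ legs of length about $(\log N)^{-1/2}$. Hidden constraints, which we call walls, allow an iterate with error $\delta$ to advance only by about $\delta^{1/\nu}$.

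For the construction put

$$K=N^2,\qquad Q=K+1+\sum_{k<K}q_k,\qquad J=\lfloor\tfrac14\log N\rfloor,\qquad I=N+J.$$

There are at most $Q$ requests up to and including $x^K$. Let $R_i=1/(4\sqrt N)$ for $i\le N$, and $R_i=R=1/(4\sqrt J)$ for $N<i\le I$. With $d$ large, set

$$C=\{(h,z,w)\in[0,1]\times\mathbb R^d\times\mathbb R^d\mid |z|\le\tfrac12,\ |w|\le\tfrac12\},\qquad F=h,\qquad x^0=(1,0,0).$$

Let $e_1,\dots,e_I\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. Put $\sigma_i=\langle e_i,z\rangle/R_i$ and $\sigma_0=1$. Let $r_i=1+1/N$ for $i\le N+1$, and $r_i=3$ otherwise. The *chain functions* are

$$\psi_i=\Big(R_1\big[(1-\sigma_i)-r_i(1-\sigma_{i-1})\big]\Big)_+^{\nu}\qquad(1\le i\le I).$$

Fix a convex function $\pi$ with $\pi(s)=s_+^\nu$ for $s\le1$, with $c_1=\sup\pi'<\infty$, and with Lipschitz $p$-th derivative. One is obtained by multiplying the second derivative of $s_+^\nu$ by a smooth cutoff. Put

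$$W(s)=N^{-\nu}\pi(Ns),\qquad \Gamma=c_1\sqrt Q\,N^{-p}.$$

For $N<i\le I$ and $0\le j<Q$ let

$$\vartheta_j=\frac14+\frac{j}{4Q},\qquad W_{ij}=W\big(R(\sigma_i-\vartheta_j)\big),$$

and choose *labels* $l_{ij}\in\{1,\dots,d\}$ uniformly and independently. *Wall $i$* consists of the functions

$$\psi_{ijl}=\begin{cases}W_{ij}-\Gamma w_l&\text{if } l=l_{ij},\\ -\Gamma w_l&\text{otherwise}\end{cases}\qquad(0\le j<Q,\ 1\le l\le d).$$

Let $T$ consist of all indices $i$ and $(i,j,l)$, and set $f_t=\gamma\psi_t-2h$.

Suppose that

$$\text{the Gram matrix of }e_1,\dots,e_I\text{ has all its eigenvalues in }[\tfrac12,2].\tag{3}$$

Then the affine functions inside $\psi_i$ and $W_{ij}$ have gradients of norm at most 6. Hence (A3) holds for a suitable constant $\gamma\in(0,1]$. Clearly $f(x^0)\le-1$.

By (3) there is a $z$ with all $\sigma_i=1$ and $|z|^2\le2\sum R_i^2=\frac14$. At this $z$ we have $\psi_i=0$ and $W_{ij}\le c_1N^{-p}R$. Take $w_l=c_1N^{-p}R/\Gamma$ if $l$ is a label, and $w_l=0$ otherwise. Then $|w|\le\frac14$ and $(0,z,w)\in S$. So $\hat F=0$, and (A1) holds. In particular

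$$\psi_t(x)\le3\delta(x)/\gamma\qquad\forall t\in T,\ x\in C.\tag{4}$$

Put $c=\gamma\,100^{-\nu}/4$. Choose $\eta>0$, independently of $d$, with

$$\eta\le\frac1{4N},\qquad 2\eta<W\Big(\frac R{4Q}\Big),\qquad \eta\le c\,\omega_K/\gamma.\tag{5}$$

We now run the method against simulated answers. Initially all vectors $e_i$ and all labels are *undisclosed*. After a request is chosen, and before it is answered, some of them are disclosed by the following rules.

- While $e_{N+1}$ is undisclosed, an iterate discloses the next vector and a trial discloses nothing. Thus $x^k$ discloses $e_{k+1}$ for $k\le N$.
- Afterwards, call wall $i$ *current* if $e_i$ is the last vector disclosed. Every request discloses the first undisclosed label of the current wall, if there is one. An iterate also discloses all labels $l_{ij}$ of that wall with $\vartheta_j\le\sigma_i$. If all labels of the wall are now disclosed and $i<I$, then $e_{i+1}$ is disclosed too.

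The simulated answer omits every term $W_{ij}$ whose label is still undisclosed. At an iterate it also replaces $\psi_i$ by 0 whenever $e_i$ is still undisclosed. On inconsistent answers the method may be continued arbitrarily.

Let $\mathcal G$ be the event that (3) holds and that every request up to $x^K$ in the simulated run has the following two properties.

- If $e_i$ is undisclosed when the request is chosen, then $|\sigma_i|\le\eta$ on the requested point or segment.
- If $l_{ij}$ is undisclosed when the request is chosen, then $\Gamma|w_{l_{ij}}|\le\eta$ there, and a trial does not name the index $(i,j,l_{ij})$.

**Lemma 1:** The probability of $\mathcal G$ tends to 1 as $d\to\infty$. On $\mathcal G$ the simulated answers up to $x^K$ are the true ones.

Proof:

— Condition (3) has probability tending to 1, by the law of large numbers. The other inequalities need only be checked at iterates and at endpoints of segments, that is, at no more than $2Q$ points.

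Fix all random quantities except one label. Up to its disclosure the simulated run does not depend on this label. Each point has at most $\Gamma^2/\eta^2$ coordinates with $\Gamma|w_l|>\eta$. So the label violates $\mathcal G$ with probability at most $Q(1+2\Gamma^2/\eta^2)/d$.

Next fix everything except $e_i$. Up to its disclosure the run depends on $e_i$ only through its inner products with the $z$-components of the requested points. Orthonormalize these components in the order of their appearance. Each new unit vector is determined by the earlier inner products, so its own inner product with $e_i$ is conditionally $\mathcal N(0,1/d)$. The projection of $e_i$ onto their span therefore has expected squared norm at most $2Q/d$. Markov's inequality and a union bound give the first assertion.

— Assume $\mathcal G$ and consider an iterate. If $W_{ij}$ is omitted, then either wall $i$ was current and $\sigma_i<\vartheta_j$, or $e_i$ was undisclosed when the iterate was chosen and $\sigma_i\le\eta<\vartheta_j$. In both cases $W_{ij}$ vanishes near the iterate.

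If $\psi_i$ is replaced by 0, then $1-\sigma_i\le1+\eta$, and there are again two cases. If $e_{i-1}$ was undisclosed when the iterate was chosen, then
$$r_i(1-\sigma_{i-1})\ge(1+1/N)(1-\eta)>1+\eta.$$
Otherwise wall $i-1$ was current and has not been completed. Then $\sigma_{i-1}<\frac12$ and $r_i(1-\sigma_{i-1})>\frac32$. In both cases $\psi_i$ vanishes near the iterate. So the answer is true.

— Consider a trial. As before, omitted terms outside the current wall vanish on the segment. In the current wall $i$, let $l_{ij'}$ be the label just disclosed and let $j>j'$. At a point where $W_{ij}>0$, convexity and (5) give
$$W_{ij'}-W_{ij}\ge W\big(R/(4Q)\big)>2\eta.$$
Both labels were undisclosed when the trial was chosen. Hence $\psi_{ijl_{ij}}<\psi_{ij'l_{ij'}}$ at this point, with or without the term $W_{ij}$. The omissions therefore change neither $f$ nor the set of maximizing indices. They do not affect the named constraint either. q.e.d.

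Proof of theorem 1: Choose $d$ so that $\mathcal G$ has probability at least $9/10$. Suppose that $\mathcal G$ occurs and that $\delta(x^k)\le c\,\omega_k$ for $N\le k\le K$. We derive a contradiction for large $N$.

— Let $N<k<K$, and let $l_{ij}$ be the first label undisclosed when $x^k$ is chosen, if there is one. By (4) and (5), at $x^k$,

$$W\big(R(\sigma_i-\vartheta_j)\big)\le 3c\,\omega_k/\gamma+\eta\le100^{-\nu}\omega_k<W(1/N).$$

Since $W(s)=s_+^\nu$ for $s\le1/N$, this gives $R(\sigma_i-\vartheta_j)\le1/(100k\sqrt{\log k})$. The thresholds $\vartheta_j$ are $1/(4Q)$ apart, so $x^k$ discloses at most

$$1+\frac{16\,Q\sqrt J}{100\,k\sqrt{\log k}}$$

labels. A trial discloses at most one label, and

$$\sum_{N<k<K}\frac1{k\sqrt{\log k}}\le\sqrt{\log N}\le3\sqrt J .$$

Thus at most $Q(1+J/2)<Q(J-1)$ labels are disclosed before $x^K$ is chosen. The disclosure of $e_I$ requires $Q(J-1)$ labels. Hence $e_I$ is still undisclosed, and $1-\sigma_I\ge\frac12$ at $x^K$.

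— On the other hand, (4) gives $\psi_i(x^K)\le K^{-\nu}$ for every $i$, that is,

$$1-\sigma_i\le r_i(1-\sigma_{i-1})+4N^{-3/2}.$$

Here $1-\sigma_0=0$, $I\le2N$ and $r_2\cdots r_I\le3^J\le N^{1/3}$. Therefore $1-\sigma_I\le8N^{-1/6}<\frac12$, a contradiction.

— So the conclusion of the theorem holds on $\mathcal G$. By averaging, there is a fixed choice of vectors and labels, satisfying (3), for which $\mathcal G$ has conditional probability at least $9/10$. q.e.d.

The proof is unchanged if the method knows $\hat F$ and receives the germs of all $f_t$ at each iterate. The gradients of the $f_t$ on $C$ are $O(1+\sqrt Q\,N^{-p})$, so they stay bounded when the $q_k$ do. The set $T$ is finite, but its size and the dimension depend on $N$ and $Q$.

The previously known lower bound for methods of order $p$ is $k^{-(3p+1)/2}$ [2], [3]; for randomized methods it holds up to logarithms [4]. It concerns the final answer, and without constraints it is attained [5], [6], [7]. Our chain is of the usual type [2], with random directions and flat regions as in [8]. Paths of length $\sqrt{\log}$ made of orthogonal legs occur for gradient flows in [9]. It is the walls that force an arbitrary method to follow such a path in short steps.

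## Iterative scheme

From now on (A1) and (A2) are assumed. We run an accelerated proximal process on an exact penalty function and keep the actual iterates slightly behind it, inside $S$. Put

$$g=F+2f_+,\qquad \Delta=g-\hat F .$$

For $z\in C$ and $s=f(z)_+$, the point $(z+sx^0)/(1+s)$ lies in $S$. Hence $F(z)\ge\hat F-s$, and therefore

$$f(z)_+\le\Delta(z),\qquad |F(z)-\hat F|\le\Delta(z).\tag{6}$$

**Lemma 2:** Let $\frac1{16}\ge s_1\ge s_2\ge\dots>0$, and let $z_i\in C$ satisfy $\Delta(z_i)\le s_i$. Put $L_i=\min_{j\le i}(F(z_j)+4s_j)$. Then $[z_i,x^0]$ contains a unique point $b_i$ with $F(b_i)=L_i$, and

$$b_i\in S,\qquad F(b_{i+1})\le F(b_i)\le\hat F+5s_i,\qquad |b_i-z_i|\le32s_i .$$

The convex function $G=F+2\big(\max_t\varphi_t(b_i,\cdot)\big)_+$ satisfies

$$|G(\xi)-g(\xi)|\le M(2|\xi-z_i|)^\nu+M(64s_i)^\nu\qquad\forall\xi\in C.$$

Proof: By (6),
$$\hat F+3s_i\le L_i\le F(z_i)+4s_i\le\hat F+5s_i.$$
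Thus $L_i-F(z_i)\in[2s_i,4s_i]$, while $F(x^0)-F(z_i)\in[\frac14,2]$. So $b_i=z_i+\lambda(x^0-z_i)$ with $s_i\le\lambda\le16s_i$. It follows that $f(b_i)\le s_i-\lambda\le0$ and $|b_i-z_i|\le32s_i$. Finally, (A2) bounds $|G(\xi)-g(\xi)|$ by $2M(|\xi-z_i|+32s_i)^\nu$, and the last assertion follows from the convexity of the $\nu$-th power. q.e.d.

The next lemma provides an accurate initial point while keeping the iterates away from the optimal value. It uses inner approximations of $S$ as in [10], [11].

**Lemma 3:** Let $0<\lambda\le\frac12$ and $\lambda'=2M(4\lambda)^\nu\le\lambda$. A point $u\in S$ with $\Delta(u)\le3\cdot4^\nu M\lambda^p$ can be found with a number of iterates depending only on $\lambda,p,M$. These iterates begin with $x^0$ and lie in $S$. Their values are nonincreasing and at least $\hat F+\lambda/2$.

Proof: Start with $z_0=x^0$. Given $z_i\in S$, take $b_i=z_i+\lambda(x^0-z_i)$ as the iterate. Let $z_{i+1}$ minimize $F$ over

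$$\{z_i\}\cup\{\xi\in C\mid\varphi_t(b_i,\xi)+M|\xi-b_i|^\nu\le0\ \ \forall t\}\subset S.$$

The stated properties of the $b_i$ are immediate. The point $\xi=z_i+\lambda(\hat x-z_i)+\lambda'(x^0-z_i)$ satisfies $f(\xi)\le-\lambda'$ and $|\xi-b_i|\le4\lambda$. By (A2) it belongs to the above set. Hence $\Delta(z_{i+1})\le(1-\lambda)\Delta(z_i)+\lambda'$, and so $\Delta(z_i)\le(1-\lambda)^i+2\cdot4^\nu M\lambda^p$. q.e.d.

Now put

$$\beta=\frac1{20},\qquad a=\nu+2\beta,\qquad \ell_j=\frac{40a}{j\sqrt{\log j}},\qquad \varepsilon_j=8M(4\ell_j)^\nu .$$

The scheme proceeds in rounds $j=j_0,j_0+1,\dots$, where $j_0$ is a sufficiently large constant. Inequalities between explicit functions of $j$ are always meant for $j\ge j_0$. In particular $2a/j\le1$ and

$$5j^{-\nu-\beta}\le\varepsilon_j\le j^{-\nu}/128.\tag{7}$$

To begin, apply lemma 3 with $\lambda=j_0^{-\nu}$. Since $\nu p>a$, this gives $u_{j_0}$ with $\Delta(u_{j_0})\le j_0^{-a}$. Set $v_{j_0}=u_{j_0}$ and $A_{j_0}=j_0^a$.

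To *probe* a point $z$ in round $j$ means to append $z$, with $s=2\varepsilon_j$, to the sequence of lemma 2, and to take the resulting point $b$ as the next iterate. The probe is *legitimate* if $\Delta(z)\le2\varepsilon_j$. By (7) it then supplies a convex function $G$ with

$$|G(\xi)-g(\xi)|\le M(2|\xi-z|)^\nu+Mj^{-\nu^2}\qquad\forall\xi\in C.\tag{8}$$

Round $j$ starts from $u_j,v_j\in C$ and $A_j>0$. Let $\theta_j$ be the largest $\theta\le2a/j$ with $\theta|v_j-u_j|\le\ell_j$. Put

$$A_{j+1}=(1+\theta_j/2)A_j,\qquad X(v)=u_j+\theta_j(v-u_j),$$
$$\Psi_j(v)=A_{j+1}\Delta(X(v))+\tfrac12|v-v_j|^2,$$
$$B=\{v\in C\mid|v-v_j|\le j^{-1/4}\},\qquad\mu=j^{3\beta},\qquad\tau=j^{-5}.$$

Differences of values of $\Psi_j$ do not involve $\hat F$, so they can be obtained by trials. The round has two parts.

(i) Probe $u_j$, and let $\bar v$ minimize $G(X(v))$ over $B$. If $g(X(\bar v))\le g(u_j)+\varepsilon_j$, put $w_0=\bar v$. Otherwise put $w_0=u_j$.

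(ii) For $i=0,1,\dots$ probe $X(w_i)$. With the new $G$, let $w'$ solve
$$\min\{A_{j+1}G(X(v))+\tfrac12|v-v_j|^2+\mu|v-w_i|^\nu\mid v\in C\}.$$
If $\Psi_j(w')<\Psi_j(w_i)-\tau$, continue with $w_{i+1}=w'$. Otherwise end the round with $v_{j+1}=w_i$ and $u_{j+1}=X(w_i)$.

Between consecutive iterates the scheme needs at most two trials, and these only evaluate $f$ at a point.

## Rate of convergence

We shall see that each round solves its auxiliary problem to the accuracy

$$\Psi_j(v_{j+1})\le\min_C\Psi_j+j^{-3}.\tag{9}$$

Write $\hat v$ for the minimizer of $\Psi_j$ over $C$. By strong convexity,

$$\Psi_j(\hat v)+\tfrac12|v-\hat v|^2\le\Psi_j(v)\qquad\forall v\in C.\tag{10}$$

**Lemma 4:** If (9) holds in all rounds before round $j$, then

$$j^{\nu+\beta}\le A_j\le j^a,\qquad \Delta(u_j)\le3/A_j,\qquad\sum_{j_0\le i<j}|v_{i+1}-v_i|^2\le10.$$

Proof:

— Consider a round $i<j$. We drop the index $i$ and write $+$ for $i+1$. By (9) and (10), $|v^+-\hat v|\le\sqrt2\,i^{-3/2}$. Since $C$ has diameter at most 2, it follows that

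$$\Psi(v^+)+\tfrac12|y-v^+|^2\le\Psi(y)+4i^{-3/2}\qquad\forall y\in C.$$

Add these inequalities for $y=\hat x$ and $y=u$. Using $\Delta(X(\hat x))\le(1-\theta)\Delta(u)$ and $A^+(2-\theta)\le2A$, we obtain

$$2A^+\Delta(u^+)+|v^+-v|^2+\tfrac12|v^+-\hat x|^2+\tfrac12|v^+-u|^2\le\mathcal E+8i^{-3/2},$$

where

$$\mathcal E=2A\Delta(u)+\tfrac12|v-\hat x|^2+\tfrac12|v-u|^2 .$$

From $v^+-u^+=(1-\theta)(v^+-u)$ we get $|v^+-u|^2\ge|v^+-u^+|^2+\theta|v^+-u|^2$. Also $\theta|v-u|^2\le2\theta|v^+-u|^2+2|v^+-v|^2$. Together these give

$$\mathcal E^++\tfrac12|v^+-v|^2+\tfrac14\theta|v-u|^2\le\mathcal E+8i^{-3/2}.$$

Initially $\mathcal E\le4$, and the error terms sum to at most 1. This proves the last two assertions, and also

$$\sum_{j_0\le i<j}\theta_i|v_i-u_i|^2\le20.\tag{11}$$

— The bound $A_j\le j^a$ follows from $1+a/i\le(1+1/i)^a$. Call round $i$ *short* if $\theta_i<2a/i$. In a short round

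$$\theta_i|v_i-u_i|^2=\frac{\ell_i^2}{\theta_i}\ge\frac{800a}{i\log i}.$$

By (11), the sum of $a/i$ over the short rounds before $j$ is at most $\frac1{40}\log j$. Every other round increases $\log A$ by at least $a/i-a^2/(2i^2)$. Hence

$$\log A_j\ge a\log j-\tfrac1{40}\log j-\frac{a^2}{2(j_0-1)}\ge(\nu+\beta)\log j.$$

q.e.d.

**Lemma 5:** If (9) holds in all rounds before round $j$, then all probes of round $j$ are legitimate, and the round ends with (9). It uses $O(j^{3\beta}\log j)$ probes, and only $O(1)$ probes if $\hat v\in B$.

Proof: Write $\Psi=\Psi_j$. By lemma 4 and (7), $\Delta(u_j)\le3/A_j$ and $5/A_j\le\varepsilon_j$.

— The probe at $u_j$ is therefore legitimate. For either choice of $w_0$,

$$\Psi(w_0)\le A_{j+1}\big(\Delta(u_j)+\varepsilon_j\big)+2\le2A_{j+1}\varepsilon_j .$$

The values $\Psi(w_i)$ decrease, so $\Delta(X(w_i))\le2\varepsilon_j$. All further probes are thus legitimate.

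— Since $A_{j+1}\le2j^a$ and $\nu\ge3$, we have $A_{j+1}M(2\theta_j)^\nu\le\mu$ and $A_{j+1}Mj^{-\nu^2}\le\tau$. By (8) and the definition of $w'$,

$$\Psi(w')\le\Psi(v)+2\mu|v-w_i|^\nu+2\tau\qquad\forall v\in C.$$

Put $E_i=\Psi(w_i)-\Psi(\hat v)$, $E'=\Psi(w')-\Psi(\hat v)$ and $\rho_i=|w_i-\hat v|$. The choice $v=w_i+\lambda(\hat v-w_i)$ gives

$$E'\le(1-\lambda)E_i+2\mu\lambda^\nu\rho_i^\nu+2\tau\qquad(0\le\lambda\le1).\tag{12}$$

By (10), $\rho_i^2\le2E_i$, and hence $\rho_i^\nu\le2^{\nu-1}E_i$. Put $\kappa=2^{\nu+2}\mu$ and take $\lambda=2/\kappa$. Then

$$E'\le(1-1/\kappa)E_i+2\tau.$$

When the round ends, $E'\ge E_i-\tau$. So $E_i\le3\kappa\tau\le j^{-3}$, which is (9).

Moreover $E_0\le2A_{j+1}\varepsilon_j\le j$. Hence $E_i\le3\kappa\tau$ after $O(\kappa\log j)$ steps, unless the round has ended earlier. Every step but the last gains more than $\tau$, so at most $3\kappa+1$ steps follow.

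— For $v\in B$ we have $|X(v)-u_j|\le\ell_j+2aj^{-5/4}\le2\ell_j$. By (8), the function $G$ of part (i) therefore satisfies

$$|G-g|\le\varepsilon_j/4\quad\text{on }X(B).\tag{13}$$

Now let $\hat v\in B$. From $\Psi(\hat v)\le\Psi(u_j)$ we get $g(X(\hat v))\le g(u_j)+2/A_j$. With (13),

$$g(X(\bar v))\le g(X(\hat v))+\varepsilon_j/2\le g(u_j)+\varepsilon_j .$$

Hence $w_0=\bar v$ and $\rho_0\le2j^{-1/4}\le1$.

As long as $\rho_i\le2j^{-1/4}$, we have $4\mu\rho_i^{\nu-2}\le8j^{-1/10}\le j^{-\beta}\le\frac12$. Then (12) with $\lambda=1$ gives

$$\rho_{i+1}^2\le2E_{i+1}\le j^{-\beta}\rho_i^2+4\tau.$$

So the bound on $\rho_i$ persists, and $2E_i\le j^{-\beta i}+8\tau$ for $i\ge1$. If the round reaches $i=100$, then $E_i\le5\tau$, and at most six steps follow. q.e.d.

**Theorem 2:** Under (A1) and (A2), the scheme is a deterministic method of feasible directions with $q_k=2$, and

$$F(x^k)-\hat F=O\Big(\big(k\sqrt{\log k}\,\big)^{-(p+1)}\Big)\qquad(k\ge2).$$

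Proof: By induction, lemmas 4 and 5 apply to every round. The iterates of lemma 3 have values at least $\hat F+j_0^{-\nu}/2\ge\hat F+10\varepsilon_{j_0}$. By lemma 2, those of round $j$ have values at most $\hat F+10\varepsilon_j$. Thus lemmas 2 and 3 show that the entire sequence is feasible and has nonincreasing values.

If $\hat v\notin B$ in round $i$, then $|v_{i+1}-v_i|\ge\frac12i^{-1/4}$. By lemma 4 this happens in at most $40\sqrt j$ of the rounds up to $j$. By lemma 5, the number of iterates up to the end of round $j$ is therefore

$$O\big(j+j^{1/2+3\beta}\log j\big)=O(j).$$

So an iterate $x^k$ of round $j$ has $k=O(j)$, and its error is at most $10\varepsilon_j=O(\omega_k)$. The initial iterates are bounded in number and have errors at most 1. q.e.d.

Theorems 1 and 2 determine the best rate up to a constant factor. The last theorem shows that the lower bound depends on two things: the error is measured at all iterates, and the number of constraints is unrestricted.

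**Theorem 3:** a) Under (A1) and (A2), after the iterate $x^k$, $k\ge1$, the scheme can name a point of $S$ with error $O(k^{-p-1-1/20})$.

b) Under (A1) and (A3), if $T$ has at most $m$ elements, there is a method of feasible directions with $q_k=m+2$ and $F(x^k)-\hat F=O(k^{-p-1-1/20})$ for all $k\ge1$.

Proof: a) Before the first round take $x^0$. In round $j$ take $(u_j+sx^0)/(1+s)$ with $s=f(u_j)_+$. By (6) and lemma 4 its error is at most $2\Delta(u_j)\le6j^{-\nu-\beta}$, and $k=O(j)$.

b) Run the scheme with $\varepsilon_j=5j^{-\nu-\beta}$. Then (7) still holds, and in lemmas 4 and 5 only (13) needs a new proof.

In part (i), let $b$ be the iterate produced by probing $u_j$. Use $m$ trials to evaluate all $f_t$ at $y=X(v_j)$, and form $G$ from the corrected approximants

$$\varphi_t(b,\cdot)+f_t(y)-\varphi_t(b,y).$$

Since $|b-u_j|\le64\varepsilon_j\le\ell_j$, the convex set $X(B)$ lies within $3\ell_j$ of $b$. It contains $y$ and lies within $2aj^{-5/4}$ of $y$. By (1), on $X(B)$,

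$$|G-g|\le4a\nu M(3\ell_j)^pj^{-5/4}=O(j^{-\nu-1/4}).$$

This gives (13). The proof of theorem 2 now yields the error bound $10\varepsilon_j$ with $k=O(j)$. q.e.d.

The outer process is an accelerated proximal point method [12] in the contracting form of [13]. Estimate (11) adapts the summability of weighted squared steps in [14]. The correction in theorem 3b) is the second-order correction of constrained optimization [15].

For feasible descent methods of order $p$, the best earlier rate known to us is $O(k^{-p})$, obtained in [11] for finitely many constraints and a general convex objective. For $p=2$, the rate $O(k^{-3})$ is proved in [16] for a class of composite problems. That class includes exact penalties, but the result does not keep the iterates feasible for P. A gap between rates at a prescribed iterate and rates at all iterates appears, for gradient norms and nonadaptive first-order methods, in [17].

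We have not determined the best exponent for a fixed number of constraints, and theorems 2 and 3 are proved only for linear $F$.
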